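# Tamed diffusion map particle systems: sampling across barriers in polynomially many steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion map particle systems (DMPS) move particles along the gradient of the inverse Langevin generator. The underlying mean-field flow converges at a rate independent of the target, but its velocity is exponentially large between modes, and no polynomial bound on the number of steps has been available. We prove such a bound for a variant that freezes the velocity field and follows it with short, slightly noisy steps. Suppose that the score is Lipschitz and that the $k$th eigenvalue of the generator is at least $\alpha$. Then a kernel of rank less than $k$, together with the score, produces a sample from any starting point. The cost is polynomial in the dimension, $k$, $1/\alpha$, the inverse accuracy, the initial potential, and the *logarithm* of the Poincaré constant. The score alone requires exponentially many queries on this class. The field need only be accurate in $L^1$, which also yields a finite-sample guarantee for data with arbitrary bounded support.

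## 1. Introduction

A generative model first learns an object from data and then uses that object to produce samples. For score-based diffusion models the second stage is well understood: scores that are accurate in $L^2$ at all noise levels give an accurate sample in polynomially many steps, even for multimodal targets (Chen et al., 2023). In this paper, we prove a theorem of the same kind for models that learn the generator of a Langevin diffusion.

Such a model was introduced by Li and Marzouk (2025). Their diffusion map particle system estimates the generator by diffusion maps (Coifman and Lafon, 2006) and uses its inverse as the kernel of Laplacian-adjusted Wasserstein gradient descent (LAWGD). They conjecture that the generator gives access to global geometry that the local score misses. They also ask for an analysis in discrete time, with finite samples, and on more complicated domains.

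The appeal of LAWGD is that its mean-field flow converges at rate $e^{-t}$, whatever the Poincaré constant of the target (Chewi et al., 2020). A rate in continuous time, however, says nothing about cost. If the target is an equal mixture of $N(-R,1)$ and $N(R,1)$ and the initial law is one component, the velocity at the origin has order $e^{R^2/2}$. It is therefore conceivable that LAWGD only exchanges an exponentially long run for an exponentially small step.

We show that the speedup is real, provided that the update is integrated differently. We compute the field once and follow it for an exponentially distributed time, with steps of bounded length and a small Gaussian perturbation. The cost is then governed by the mean *length* of the flow lines, and the field need only be accurate in $L^1(\pi)$ (Theorem 6.1). This length is controlled by the higher eigenvalues of the generator and depends only logarithmically on the spectral gap (Theorem 4.3).

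There are three consequences. First, suppose that the $k$th eigenvalue is at least $\alpha$, as it is for any mixture of $k$ distributions with spectral gap $\alpha$. Then fewer than $k$ eigenfunctions suffice to reach total variation error $\delta$ from any starting point, in

$$\tilde O\!\left(\frac{k^2H^3}{\alpha\,\delta^4}+\frac{H^3}{\alpha^2\delta^2}\right)$$

steps. Here $H$ is, up to an additive constant, the initial potential plus the logarithm of the Poincaré constant. The result holds for any finite number of particles (Theorem 6.2). Second, every sampler that sees only the potential and its gradient needs exponentially many queries on the same class, already for $k=2$. This proves a precise form of the conjecture of Li and Marzouk (Theorem 8.1). Finally, for data on an arbitrary bounded set, one function with small excess risk in a convex quadratic problem suffices to sample the smoothed data law in polynomially many steps, with no spectral assumption (Theorem 8.2).

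## 2. Notation and preliminaries

The target is a probability density $\pi=e^{-V}$ on $\mathbb R^d$, with

$$V\in C^3,\qquad \|\nabla^2V\|_{\mathrm{op}}\le1. \tag{1}$$

Any other bound on the Hessian reduces to (1) by a change of the unit of length. We identify measures with their densities and write $\|\cdot\|_p$ for the norm of $L^p(\pi)$. We set $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The letter $C$ denotes universal constants, and $\tilde O$ hides powers of logarithms of the displayed quantities.

Let $\mathscr L=-\Delta+\nabla V\cdot\nabla$ and $P_t=e^{-t\mathscr L}$. The Langevin diffusion $dY=-\nabla V(Y)\,dt+\sqrt2\,dB$ started at $x$ is denoted by $Y^x_t$, and its density with respect to $\pi$ by $p_t(x,\cdot)$. The min–max values of $\mathscr L$ are

$$\lambda_k=\inf_{\substack{W\subset H^1(\pi)\\ \dim W=k+1}}\ \sup_{f\in W\setminus\{0\}}\frac{\|\nabla f\|_2^2}{\|f\|_2^2}.$$

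Thus $\lambda_0=0$, and $1/\lambda_1$ is the Poincaré constant. If $\lambda_k\ge\alpha$, the spectrum in $[0,\alpha)$ consists of at most $k$ eigenvalues. We denote their orthonormal eigenfunctions by $\phi_i$.

A mixture of $k$ measures with Poincaré constants at most $1/\alpha$ has $\lambda_k\ge\alpha$. Indeed, every $W$ above contains a nonzero function with mean zero under all $k$ components.

The following standard bounds are proved in Appendix A.

**Lemma 2.1.** *For every $x$,*

$$V(x)\ge \frac d2,\qquad \int e^{|\nabla V|^2/4}\,d\pi\le2^{d/2},\qquad \|p_{1/2}(x,\cdot)\|_2^2\le e^{V(x)}.$$

## 3. A review of LAWGD and DMPS

Given a probability measure $\mu=\rho\pi$, LAWGD moves mass with velocity

$$v=-\nabla u,\qquad \mathscr Lu=\rho-1. \tag{2}$$

When the spectrum is discrete, $u=\int K(\cdot,y)\,d\mu(y)$ with $K(x,y)=\sum_{i\ge1}\lambda_i^{-1}\phi_i(x)\phi_i(y)$. With $M$ particles and step size $h$, the update is

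$$x^i\leftarrow x^i-\frac hM\sum_{j=1}^M\nabla_1K(x^i,x^j). \tag{3}$$

DMPS runs (3) with eigenpairs estimated from training samples.

We call $\mu$ *admissible* if $\rho\in C^2$ and both of the following are finite:

$$G=\|\nabla\rho\|_1,\qquad \mathcal E=\sup\Big\{\Big(\int f\,d(\mu-\pi)\Big)^2: f\in C_c^\infty,\ \|\nabla f\|_2\le1\Big\}.$$

The Riesz representation theorem then gives a unique $\nabla u$ in the $L^2(\pi)$ closure of $\{\nabla f:f\in C_c^\infty\}$ such that

$$\int\nabla u\cdot\nabla f\,d\pi=\int f\,d(\mu-\pi) \tag{4}$$

for $f\in C_c^\infty$, and $\|\nabla u\|_2^2=\mathcal E$. Elliptic regularity gives $u\in C^3$, so (2) holds pointwise. If $\lambda_1>0$ and $\rho\in L^2(\pi)$, we may take $u=\mathscr L^{-1}(\rho-1)$, and (4) holds for all $f\in H^1(\pi)$.

## 4. The frozen field and its flow lines

Fix an admissible $\mu$ and its field $v$. Define

$$F=(1,v)\in\mathbb R^{1+d},\qquad \Gamma=|F|,\qquad \omega=\frac F\Gamma=(c,n),\qquad m=\Gamma\pi.$$

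Here $n=v/\Gamma$ is the tamed velocity and $c=1/\Gamma$ is the rate of the corresponding clock. The measure $m$ has mass between $1$ and $\sqrt{1+\mathcal E}$. Equation (2) says that $\operatorname{div}(\pi v)=\mu-\pi$, and hence

$$\operatorname{div}(nm)+cm=\mu,\qquad cm=\pi. \tag{5}$$

### 4.1. One update is exact

A process is *killed at rate $q$* at the time $\zeta$ when $\int_0^sq(X_r)\,dr$ reaches an independent $\mathrm{Exp}(1)$ variable. We use the following classical supersolution bound.

**Lemma 4.1.** *Let $\gamma\ge0$, let $b$ be a $C^1$ vector field of at most linear growth, and let $q\ge0$ be continuous. Suppose that*

$$\gamma\Delta m-\operatorname{div}(bm)-qm\le-\mu.$$

*Let $dX=b(X)\,ds+\sqrt{2\gamma}\,dB$ start from $\mu$ and be killed at rate $q$. Then for every measurable $f\ge0$,*

$$\mathbb E\int_0^\zeta f(X_s)\,ds\le\int f\,dm.$$

*Proof.* For a fixed Brownian path, $X_0\mapsto X_s$ is a $C^1$ diffeomorphism with Jacobian $\exp\int_0^s\operatorname{div}b(X_r)\,dr$. Changing variables and reversing the path gives

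$$\mathbb E[f(X_s);\,s<\zeta]=\int f(y)\,\mathbb E[\mu(\bar X_s^y)Z_s]\,dy.$$

Here $d\bar X=-b(\bar X)\,ds+\sqrt{2\gamma}\,dB$ starts at $y$, and $Z_s=\exp\big(-\int_0^s(\operatorname{div}b+q)(\bar X_r)\,dr\big)$.

By Itô's formula and the hypothesis, $m(\bar X_s)Z_s+\int_0^s\mu(\bar X_r)Z_r\,dr$ is a nonnegative local supermartingale. Therefore $\mathbb E\int_0^\infty\mu(\bar X^y_s)Z_s\,ds\le m(y)$. Integrating the first identity in $s$ finishes the proof. ∎

**Proposition 4.2.** *Start from $x(0)\sim\mu$ and solve $\dot x=v(x)$ up to an independent time $T\sim\mathrm{Exp}(1)$. Almost surely the solution exists on $[0,T]$, and $x(T)\sim\pi$. The mean length of the path is $\|v\|_1$.*

*Proof.* By (5), Lemma 4.1 applies with $\gamma=0$, $b=n$ and $q=c$. It gives $\mathbb E\zeta<\infty$ and

$$\mathbb P(X_\zeta\in A)=\mathbb E\int_0^\zeta(c\mathbf 1_A)(X_s)\,ds\le\pi(A).$$

Both sides are probability measures, so they agree. In the time variable $t=\int_0^sc(X_r)\,dr$, the path solves $\dot x=v(x)$ and stops at $T$. Its mean length is $\mathbb E\int_0^\zeta|n(X_s)|\,ds=\mathbb E(|n|/c)(X_\zeta)=\|v\|_1$. ∎

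Formally, following the frozen field for an exponential time of mean $h$ is the linearly implicit LAWGD step $\mu'=\mu+h\operatorname{div}(\mu'\nabla u)$. The proposition says that the step $h=1$ lands on the target.

### 4.2. Length and higher eigenvalues

The energy $\|v\|_2^2$ can be as large as the Poincaré constant. The length is much smaller.

**Theorem 4.3.** *Suppose that $\lambda_1>0$, that $\chi^2=\|\rho-1\|_2^2<\infty$, and that $\lambda_k\ge\alpha$ for some $k\ge1$ and $\alpha\in(0,1]$. Then*

$$\|v\|_1\le\frac{Ck}{\sqrt\alpha}\,\log\big(2+\chi^2\lambda_1^{-3/2}\big).$$

*Proof.* Take $u=\mathscr L^{-1}(\rho-1)$. For an interval $I=[a,b)$, use $f=\min\{(u-a)_+,b-a\}$ in (4). Since $0\le f\le|I|$,

$$\int_{\{u\in I\}}|\nabla u|^2\,d\pi\le|I|. \tag{6}$$

Consider the dyadic intervals $[ir,(i+1)r)$ with $i\in\mathbb Z$, $r=2^{j+1}/\alpha$ and $j\ge0$. Call $I$ *heavy* if $\pi(u\in I)>2/(\alpha|I|)$, and *light* otherwise. All intervals with $j=0$ are light. By (6) and Cauchy–Schwarz, a light interval satisfies

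$$\int_{\{u\in I\}}|\nabla u|\,d\pi\le\sqrt{|I|\,\pi(u\in I)}\le\sqrt{2/\alpha}. \tag{7}$$

We claim that at most $3k$ intervals of any one length $r$ are heavy. For a heavy $I$, let $g_I$ equal $1$ on $I$, decrease linearly to $0$ across the two neighboring intervals, and vanish elsewhere. By (6),

$$\|\nabla(g_I\circ u)\|_2^2\le\frac2r<\alpha\,\pi(u\in I)\le\alpha\|g_I\circ u\|_2^2.$$

Among $3k+1$ heavy intervals, some $k+1$ would have the same index $i$ modulo $3$. The corresponding functions $g_I\circ u$ are nonzero on disjoint sets, so they are orthogonal both in $L^2(\pi)$ and in energy. This would force $\lambda_k<\alpha$, and the claim follows.

Now set $J=\lceil\log_2(2+\chi^2\lambda_1^{-3/2})\rceil$ and $R=2^{J+1}/\alpha$. Then

$$\int_{\{|u|\ge R\}}|\nabla u|\,d\pi\le\frac{\|u\|_2\|\nabla u\|_2}R\le\frac{\chi^2\lambda_1^{-3/2}}R\le1.$$

Starting from $[-R,0)$ and $[0,R)$, bisect heavy intervals until none is left. By the claim there are at most $3kJ$ bisections, so $[-R,R)$ is a union of at most $2+3kJ$ light intervals. Summing (7) gives $\|v\|_1\le1+(2+3kJ)\sqrt{2/\alpha}$. ∎

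### 4.3. Regularity of the direction

A bound on the length is useful only if the flow lines can be followed with steps of reasonable size. We have no usable Lipschitz bound on $v$. However, its direction varies slowly on average under $m$.

**Lemma 4.4.** *Let $L\ge m(\mathbb R^d)$ and $D\ge d+G+\log(1+\mathcal E)$. Then*

1. $\int(\mathscr L\Gamma)_-\,d\pi\le LD$;
2. $\int\mathbb E|\omega(Y_t^x)-\omega(x)|^2\,dm(x)\le2tLD$ *for all $t\ge0$*;
3. $\int|\nabla V|^2\,dm\le4LD$.

*Proof.* Differentiating (2) gives $\mathscr Lv=-\nabla\rho-\nabla^2V\,v$, where $\mathscr L$ acts on each coordinate. By (1),

$$\|\mathscr LF\|_1\le G+\|v\|_1\le LD. \tag{8}$$

Let $\theta_R=\theta(\cdot/R)$, where $\theta\in C_c^\infty$ takes values in $[0,1]$ and equals $1$ on the unit ball. Since $\nabla V$ grows at most linearly, $\nabla\theta_R$ and $\mathscr L\theta_R$ are bounded uniformly in $R\ge1$. Both vanish on $\{|x|<R\}$.

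(1) Convexity of the norm gives $\mathscr L\Gamma\le\omega\cdot\mathscr LF$, so $\int(\mathscr L\Gamma)_+\,d\pi\le LD$. Moreover,

$$\int\theta_R\,\mathscr L\Gamma\,d\pi=\int\Gamma\,\mathscr L\theta_R\,d\pi\longrightarrow0.$$

Fatou's lemma gives the same bound for the negative part.

(2) Let $g\in C_c^\infty(\mathbb R^d;\mathbb R^{1+d})$ with $|g|\le1$. The functions $P_rg$, $\nabla P_rg$ and $\mathscr LP_rg=P_r\mathscr Lg$ are bounded. We may therefore integrate $\mathscr LF$ by parts against $\theta_RP_rg$ and let $R\to\infty$. This gives

$$\int(F-P_tF)\cdot g\,d\pi=\int_0^t\!\!\int F\cdot\mathscr LP_rg\,d\pi\,dr=\int_0^t\!\!\int\mathscr LF\cdot P_rg\,d\pi\,dr\le tLD.$$

Thus $\|F-P_tF\|_1\le tLD$. Since $|\omega|=1$ and $P_t$ is symmetric,

$$\int\mathbb E|\omega(Y^x_t)-\omega(x)|^2\,dm=2\int(\Gamma-F\cdot P_t\omega)\,d\pi=2\int\omega\cdot(F-P_tF)\,d\pi\le2tLD.$$

(3) Let $\bar m=m/m(\mathbb R^d)$. Jensen's inequality gives $D_{\mathrm{KL}}(\bar m\|\pi)\le\log\int\Gamma^2\,d\pi=\log(1+\mathcal E)$. By the variational formula for entropy and Lemma 2.1,

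$$\frac14\int|\nabla V|^2\,d\bar m\le D_{\mathrm{KL}}(\bar m\|\pi)+\log\int e^{|\nabla V|^2/4}\,d\pi\le D.\qquad∎$$

## 5. The generative model

Let $\hat v:\mathbb R^d\to\mathbb R^d$ be any measurable estimate of $v$. Define $\hat\Gamma$ and $\hat\omega=(\hat c,\hat n)$ from $\hat v$ as in Section 4.

**Algorithm 1** (Tamed DMPS update).

*Input:* a particle $x$, a field $\hat v$, a step length $\ell$, a noise level $\gamma$, and a length budget $S$.

1. Draw $T\sim\mathrm{Exp}(1)$ and $U\sim\mathrm{Unif}(0,\ell)$. Set $\ell_0=U$, and $\ell_j=\ell$ for $j\ge1$.
2. For $j=0,\dots,\lceil S/\ell\rceil$, as long as $T>0$, draw $\xi\sim N(0,I)$ and set
$$h=\min\{T,\ \ell_j/\hat\Gamma(x)\},\qquad x\leftarrow x+h\,\hat v(x)+\sqrt{2\gamma h\hat\Gamma(x)}\;\xi,\qquad T\leftarrow T-h.$$

*Output:* $x$.

The scheme differs from (3) in three ways. The field is not recomputed as the particles move. The step size adapts so that the drift moves a particle by at most $\ell$. A small amount of noise is added, which prevents an error on a thin set from blocking the flow. Each iteration uses one evaluation of $\hat v$ and no other information about $\pi$.

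We measure the quality of $\hat v$ by its angular error

$$\eta=\int|\omega-\hat\omega|^2\,dm.$$

The elementary inequality $\Gamma|\omega-\hat\omega|\le2|v-\hat v|$, together with $|\omega-\hat\omega|\le2$ and $\Gamma\ge1$, gives

$$\eta\le4\min\big\{\|v-\hat v\|_1,\ \|v-\hat v\|_2^2\big\}. \tag{9}$$

## 6. Convergence analysis

### 6.1. Discrete time and inexact fields

**Theorem 6.1.** *Let $\pi$ satisfy (1), let $\mu$ be admissible, and let $\delta\in(0,1)$. Take any $L\ge\int\sqrt{1+|v|^2}\,d\pi$ and $D\ge d+G+\log(1+\mathcal E)$, and set*

$$\gamma=\frac{\delta^2}{LD},\qquad \frac\gamma\ell=\frac1{\delta^2}+2\log\frac L{\gamma\delta^2},\qquad S=\frac L\delta. \tag{10}$$

*Write $\bar\delta=\delta+\sqrt{\eta/\gamma}$. If the input of Algorithm 1 has law $\mu$, then the law $\hat\mu$ of its output satisfies*

$$\mathrm{TV}(\hat\mu,\pi)\le C\bar\delta.$$

*The number of iterations never exceeds $2+S/\ell$, and its mean is at most $C\bar\delta S/\ell$. In particular, if $\eta\le\delta^4/(LD)$, the error is at most $C\delta$ and the mean number of iterations is at most*

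$$C\,\frac{L^2D}{\delta^4}\,\log(2LD).$$

*Proof.* We compare the algorithm with a diffusion whose occupation measure is dominated by $m$.

*Step 1: the two processes.* Let $s_0=0$ and $s_j=U+(j-1)\ell$ for $j\ge1$. Write $\underline s$ for the last grid point not exceeding $s$. Let $\Xi$ be a unit-rate Poisson process on $[0,\infty)^2$. We define two laws for $(U,\Xi,X)$:

$$\mathbb P:\quad dX_s=(n-\gamma\nabla V)(X_s)\,ds+\sqrt{2\gamma}\,dB_s,$$

$$\hat{\mathbb P}:\quad dX_s=\hat n(X_{\underline s})\,ds+\sqrt{2\gamma}\,dB_s.$$

Under both, $U$, $\Xi$, $X_0\sim\mu$ and $B$ are independent. Let $\mathcal F_s$ be generated by $U$, all of $\Xi$, and $(X_r)_{r\le s}$.

Set $\beta=\gamma(\mathscr L\Gamma)_-/\Gamma$. Let $\zeta_c$, $\hat\zeta$ and $\zeta_\beta$ be the first times $s$ at which $\Xi$ has a point $(s,y)$ satisfying, respectively,

$$y\le c(X_s),\qquad y\le\hat c(X_{\underline s}),\qquad 1<y\le1+\beta(X_s).$$

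Put $\zeta=\min\{\zeta_c,\zeta_\beta,S\}$.

An iteration with step size $h$ advances the variable $s$ by $h\hat\Gamma$. Hence Algorithm 1 can be realized under $\hat{\mathbb P}$ so that it returns $X_{\hat\zeta}$ whenever $\hat\zeta\le S$. It then uses at most $2+\min\{\hat\zeta,S\}/\ell$ iterations.

*Step 2: the ideal process.* Take $b=n-\gamma\nabla V$ and $q=c+\beta$. Since $\Delta m+\operatorname{div}(m\nabla V)=-\pi\mathscr L\Gamma$, equation (5) gives

$$\gamma\Delta m-\operatorname{div}(bm)-qm=-\mu-\gamma\pi(\mathscr L\Gamma)_+\le-\mu.$$

Lemma 4.1 shows that, under $\mathbb P$,

$$\mathbb E\int_0^\zeta f(X_s)\,ds\le\int f\,dm\qquad\text{for all }f\ge0. \tag{11}$$

Choose $f=1$, $f=\beta$ and $f=c\mathbf 1_A$ in turn. With Markov's inequality and Lemma 4.4(1), we obtain

$$\mathbb E\zeta\le L,\qquad \mathbb P(\zeta=S)\le\delta,\qquad \mathbb P(\zeta=\zeta_\beta)\le\delta^2,\qquad \mathbb P(\zeta=\zeta_c,\,X_\zeta\in A)\le\pi(A). \tag{12}$$

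*Step 3: the accumulated angular error.* We bound

$$\mathcal A=\mathbb E\int_0^\zeta|\omega(X_s)-\hat\omega(X_{\underline s})|^2\,ds.$$

The first grid cell contributes at most $4\ell$. Let $\mathbb P_x$ be the law of the ideal process started at $x$, and set

$$\Psi(x)=\int_0^\ell\mathbb E_x|\omega(X_r)-\hat\omega(x)|^2\,dr.$$

By the Markov property, the cell starting at $s_j$ contributes at most $\mathbb E[\Psi(X_{s_j});\,s_j<\zeta]$. Under $\mathbb P$, the offset $U$ is independent of $(X,\zeta)$. Summing over $j\ge1$, averaging over $U$, and using (11) gives

$$\mathcal A\le4\ell+\frac1\ell\int\Psi\,dm\le4\ell+2\eta+2\sup_{r\le\ell}\int\mathbb E_x|\omega(X_r)-\omega(x)|^2\,dm(x). \tag{13}$$

On $[0,\ell]$, let $Z$ be the density of $\mathbb P_x$ with respect to the law of $(Y^x_{\gamma r})_{r\le\ell}$. By Girsanov's theorem, $\log Z=\mathcal M_\ell+\frac12\langle\mathcal M\rangle_\ell$ under $\mathbb P_x$, where

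$$\mathcal M=\frac1{\sqrt{2\gamma}}\int n(X)\cdot dB,\qquad \langle\mathcal M\rangle_\ell\le\frac\ell{2\gamma}\le\frac12.$$

The exponential martingale inequality gives

$$\mathbb P_x(Z>3)\le\mathbb P_x(\mathcal M_\ell>3/4)\le e^{-\gamma/(2\ell)}.$$

Splitting according to whether $Z\le3$, we find

$$\mathbb E_x|\omega(X_r)-\omega(x)|^2\le3\,\mathbb E|\omega(Y^x_{\gamma r})-\omega(x)|^2+4e^{-\gamma/(2\ell)}.$$

Insert this into (13) and apply Lemma 4.4(2). With the choices in (10),

$$\mathcal A\le4\ell+2\eta+12\gamma\ell LD+8Le^{-\gamma/(2\ell)}\le24\gamma\delta^2+2\eta\le24\gamma\bar\delta^2. \tag{14}$$

*Step 4: comparison of the paths.* Both drifts have at most linear growth, so Girsanov's theorem applies on $[0,S]$. Restrict both laws to $\mathcal F_\zeta$. By (11), (14) and Lemma 4.4(3),

$$D_{\mathrm{KL}}\big(\mathbb P|_{\mathcal F_\zeta}\,\big\|\,\hat{\mathbb P}|_{\mathcal F_\zeta}\big)=\frac1{4\gamma}\,\mathbb E\int_0^\zeta\big|n(X_s)-\hat n(X_{\underline s})-\gamma\nabla V(X_s)\big|^2ds\le\frac{\mathcal A}{2\gamma}+2\gamma LD\le14\bar\delta^2.$$

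Pinsker's inequality now gives

$$|\mathbb P(E)-\hat{\mathbb P}(E)|\le3\bar\delta\qquad\text{for all }E\in\mathcal F_\zeta. \tag{15}$$

*Step 5: comparison of the clocks.* Let $\mathcal G=\{\zeta=\zeta_c=\hat\zeta<S\}$, which belongs to $\mathcal F_\zeta$. If $\zeta=\zeta_c\ne\hat\zeta$, then $\Xi$ has a point $(s,y)$ with $s\le\zeta$ and $y$ between $c(X_s)$ and $\hat c(X_{\underline s})$. Given $(U,X)$, the time $\zeta$ is a stopping time for $\Xi$. By the compensation formula, the $\mathbb P$-probability of such a point is at most

$$\mathbb E\int_0^\zeta|c(X_s)-\hat c(X_{\underline s})|\,ds\le\sqrt{L\mathcal A}\le5\bar\delta,$$

where we used $\gamma L\le1$. Together with (12), this gives $\mathbb P(\mathcal G^c)\le7\bar\delta$.

If the output lies in $A$, then the $\mathcal F_\zeta$-measurable event $\mathcal G^c\cup(\mathcal G\cap\{X_\zeta\in A\})$ occurs. By (12) and (15), $\hat\mu(A)\le\pi(A)+10\bar\delta$ for every Borel set $A$. This is the total variation bound.

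Finally, $\min\{\hat\zeta,S\}\le\zeta+S\mathbf 1_{\mathcal G^c}$. The right side is $\mathcal F_\zeta$-measurable and at most $2S$. By (12) and (15), its mean under $\hat{\mathbb P}$ is at most $L+C\bar\delta S\le C\bar\delta S$. This bounds the number of iterations. ∎

By Theorem 4.3, we may take $L=Ck\alpha^{-1/2}\log(2+\chi^2\lambda_1^{-3/2})$ whenever $\lambda_k\ge\alpha$. Also $\mathcal E\le\chi^2/\lambda_1$. The spectral gap therefore enters both the cost and the required $L^1$ accuracy only through its logarithm.

### 6.2. Finitely many eigenfunctions and particles

We now replace the full kernel by one of finite rank and start from arbitrary particles. Suppose that $\lambda_1>0$ and $\lambda_k\ge\alpha$, with $\alpha\in(0,1]$. Consider the LAWGD kernel truncated at $\alpha$ and damped by a diffusion time $t$:

$$K_t(x,y)=\sum_{0<\lambda_i<\alpha}\frac{e^{-\lambda_it}}{\lambda_i}\,\phi_i(x)\phi_i(y).$$

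Its rank is less than $k$. Given $x^1,\dots,x^M\in\mathbb R^d$, the corresponding field in (3) is

$$v_t=-\frac1M\sum_{j=1}^M\nabla_1K_t(\cdot,x^j).$$

The omitted modes relax quickly. We remove them by a short run of the unadjusted Langevin algorithm (ULA), whose step is $x\leftarrow x-h\nabla V(x)+\sqrt{2h}\,\xi$.

**Theorem 6.2.** *There is a universal constant $C_0$ such that the following holds. Let $M\ge1$, $\delta\in(0,1)$ and*

$$H\ge\max_jV(x^j)+\log(2+1/\lambda_1).$$

*Set*

$$L=\frac{C_0kH}{\sqrt\alpha},\qquad D=C_0H,\qquad t=\frac{C_0}\alpha\Big(H+\log\frac k{\alpha\delta}\Big),$$

*and choose $\gamma,\ell,S$ as in (10). Let $\hat v$ be any field with $\|\hat v-v_t\|_1\le\delta^4/(LD)$.*

*Independently for each $j$, run ULA from $x^j$ up to time $t$ with $\lceil Ht^2/\delta^2\rceil$ equal steps. Then apply Algorithm 1 to obtain $y^j$. The outputs satisfy*

$$\mathrm{TV}\Big(\frac1M\sum_{j=1}^M\mathrm{Law}(y^j),\ \pi\Big)\le C\delta.$$

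*On average, a particle uses $\tilde O(H^3\alpha^{-2}\delta^{-2})$ evaluations of $\nabla V$ and $\tilde O(k^2H^3\alpha^{-1}\delta^{-4})$ evaluations of $\hat v$.*

*Proof.* Lemma 2.1 gives $H\ge1$ and $d\le2H$. Put $\rho_s=\frac1M\sum_jp_s(x^j,\cdot)$ and $\mu=\rho_t\pi$. The function $\rho_t$ is $C^2$ by parabolic regularity. By Lemma 2.1, $\|\rho_s\|_2^2\le e^H$ for $s\ge1/2$. Hence $\chi^2\le e^H$ and $\mathcal E\le e^{2H}$, and Theorem 4.3 shows that $L$ is a valid choice in Theorem 6.1.

To bound $G$ we use the reverse local logarithmic Sobolev inequality (Bakry et al., 2014, Theorem 5.5.2). If $\nabla^2V\succeq-I$, then for positive $f$,

$$\frac{1-e^{-2s}}2\,\frac{|\nabla P_sf|^2}{P_sf}\le P_s(f\log f)-P_sf\log P_sf.$$

Take $s=1/2$ and $f=\rho_{t-1/2}$, and integrate. We obtain

$$G^2\le\int\frac{|\nabla\rho_t|^2}{\rho_t}\,d\pi\le4\int f\log f\,d\pi\le4\log\|f\|_2^2\le4H.$$

Thus $\mu$ is admissible, and $D$ is also a valid choice.

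Let $v$ be the exact field of $\mu$. Since $\int\rho_t\phi_i\,d\pi=e^{-\lambda_it}\frac1M\sum_j\phi_i(x^j)$, the field $v_t$ is precisely the contribution to $v$ of the spectrum below $\alpha$. The spectral theorem gives

$$\|v-v_t\|_2^2\le\alpha^{-1}e^{-(2t-1)\alpha}\|\rho_{1/2}\|_2^2\le\alpha^{-1}e^{H-\alpha t}\le\Big(\frac{\delta^4}{LD}\Big)^2$$

when $C_0$ is large. By (9), $\eta\le8\gamma\delta^2$, and so $\bar\delta\le4\delta$.

By Appendix B, the ULA output started at $x^j$ is within $2\delta$ of $Y_t^{x^j}$ in total variation. The averaged input law of Algorithm 1 is therefore within $2\delta$ of $\mu$. Algorithm 1 is the same Markov kernel for every particle, so Theorem 6.1 gives the error bound. Changing the input law by $2\delta$ changes the mean number of iterations by at most $2\delta(2+S/\ell)$. The stated costs follow. ∎

The dimension enters through $H\ge d/2$. For $M=1$, the theorem produces a sample from a single deterministic starting point. For general $M$, independence gives

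$$\mathbb E\Big|\frac1M\sum_jf(y^j)-\int f\,d\pi\Big|\le C\delta+M^{-1/2}\qquad\text{whenever }|f|\le1.$$

## 7. Related work

Chewi et al. (2020) prove the target-independent rate of LAWGD for the continuous mean-field flow. Li and Marzouk (2025) analyze DMPS in the same regime. Xu et al. (2025) allow truncated and estimated spectra. Their discrete-time bound is at the mean-field level, assumes control of the spectral tail along the flow, and has an $O(h)$ term whose dependence on the target is not quantified.

The closest work is that of Xu and Ishikawa (2026), who also compute spectral coefficients once and then move particles independently. They follow the Fokker–Planck flow, and their error bounds are in continuous time. Their total variation bound involves $e^{-\lambda_1T}$ and eigenfunction residuals divided by the estimated eigenvalues. Their Wasserstein bound contains a Grönwall factor. Gan et al. (2026) and Pathiraja and Parpas (2026) use weighted and Witten Laplacians to cross barriers. We know of no earlier bound on the number of steps for a sampler of this family that is polynomial in the dimension and polylogarithmic in the Poincaré constant.

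Koehler, Lee and Vuong (2025) use the condition $\lambda_k\ge\alpha$ to show that Langevin dynamics mixes quickly when started from enough samples of $\pi$. We borrow this condition, its verification for mixtures, and the treatment of the fast modes. In their setting the initial samples supply the weights of the modes. Here the starting points are arbitrary, and the mass must be carried across the barriers.

Several other ingredients have precedents. Proposition 4.2 is a variant of transport along the solution of a divergence equation (Dacorogna and Moser, 1990). That idea underlies Moser flows (Rozen et al., 2021), Poisson flows (Xu et al., 2022), the estimators of Cao and Vanden-Eijnden (2022), and Beckmann transport (Lee et al., 2026). The counting of disjointly supported test functions in Theorem 4.3 follows the improved Cheeger inequality of Kwok et al. (2013). Kelner and Maymounkov (2009) bound the length of electrical flows on graphs in terms of expansion. Lemma 4.4 rests on the Bochner identity and Kato's inequality. Taming goes back to Hutzenthaler et al. (2012), and our use of Girsanov's theorem is modeled on Chen et al. (2023).

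## 8. Examples

### 8.1. The hidden mode: an exponential separation from the score

The kernel cannot be dropped from Theorem 6.2. To show this we hide a mode in a random direction, as in the lower bound of Ge, Lee and Risteski (2018).

**Theorem 8.1.** *For each $d\ge4$ there is a family of targets satisfying (1), with*

$$\lambda_2\ge\frac1{Cd},\qquad V(0)+\log(2+1/\lambda_1)\le Cd\log d,$$

*and with the following property. Suppose that a randomized algorithm evaluates $V$ and $\nabla V$ at no more than $Q$ points and has total variation error at most $1/4$ on every target of the family. Then $Q+1\ge\frac14e^{3d/8}$.*

*Proof.* Let $g$ be the standard Gaussian density. For $|\theta|=2\sqrt d$, define

$$q(x)=\Big(1-\frac{|x-\theta|^2}d\Big)_+,\qquad b_\theta=\frac{q^d}{\int q^d\,dx},\qquad \pi_\theta=\frac{g+b_\theta}2.$$

This density is positive and $C^3$. A unit cube centered at $\theta$ lies in $\{q\ge3/4\}$, so $\int q^d\,dx\ge(3/4)^d$. On the support of $q$ we have $|x|\le3\sqrt d$, and hence $g\ge e^{-Cd}$. Thus $b_\theta/g\le(Aq)^d$ for a universal $A\ge1$. It follows that

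$$p:=\frac{b_\theta}{g+b_\theta}\le\min\{1,(Aq)^d\}\le A^2q^2.$$

Write $V=-\log\pi_\theta$ and, where $q>0$, $W=-\log b_\theta$. There,

$$\nabla W=\frac{2(x-\theta)}q,\qquad 2I\preceq\nabla^2W\preceq\frac6{q^2}I,$$

$$\nabla^2V=(1-p)I+p\nabla^2W-p(1-p)(\nabla W-x)^{\otimes2}.$$

Since $|\nabla W-x|\le5\sqrt d/q$, we obtain $\|\nabla^2V\|_{\mathrm{op}}\le\kappa:=32A^2d$. Where $q=0$, the Hessian is $I$.

Both components are $1$-strongly log-concave, so $\lambda_2\ge1$. The bounds $g/2\le\pi_\theta\le A^dg$ give $\lambda_1\ge A^{-d}/2$. Multiplying lengths by $\sqrt\kappa$ yields (1), divides the eigenvalues by $\kappa$, and adds $\frac d2\log\kappa$ to $V(0)$. This proves the stated parameter bounds.

For the lower bound we use the original units. Run the algorithm with the answers corresponding to $-\log(g/2)$. Its queries and its output form at most $Q+1$ points that do not depend on $\theta$. If none lies in the closed ball $\mathcal B_\theta$ of radius $\sqrt d$ about $\theta$, the run on $\pi_\theta$ is identical.

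A fixed point can lie in $\mathcal B_\theta$ only if its angle with $\theta$ is at most $30^\circ$. A spherical cap $\{z\in S^{d-1}:z_1\ge a\}$ has normalized measure at most $e^{-da^2/2}$ (Ball, 1997, Lemma 2.2). Averaging over a uniform $\theta$, we find a target for which the output lies in $\mathcal B_\theta$ with probability at most $(Q+1)e^{-3d/8}$. Since $\pi_\theta(\mathcal B_\theta)\ge1/2$, this probability must be at least $1/4$. ∎

In contrast, Theorem 6.2 samples *every* target with these parameter bounds, to any fixed accuracy, from the origin. It needs one eigenpair and $\tilde O(d^5)$ evaluations. The separation concerns the score of $\pi$ itself, which drives ULA and Stein variational gradient descent. It does not concern the scores at all noise levels used by diffusion models.

### 8.2. Bridged data: arbitrary bounded support and finite samples

Accuracy in $L^1(\pi)$ requires knowing the flux across a barrier, where training samples are scarce. In generative modeling this can be remedied by moving a small fraction of the data into the gaps. The construction resembles the interpolated gradient penalty of Gulrajani et al. (2017).

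Let $\pi_*$ be any probability measure on the ball of radius $R$ about the origin. Its support may be disconnected or singular. Fix a smoothing scale $\sigma\in(0,R]$ and put $r=R/\sigma$. Choose the unit of length so that $\sigma=r$ and $R=r^2$.

Let $Z\sim\pi_*$, $\xi\sim N(0,I)$ and $\Theta$ be independent. Here $\Theta=1$ with probability $1-\delta$, and otherwise $\Theta$ is uniform on $[0,1]$. Define

$$\pi=\mathrm{Law}(\Theta Z+\sigma\xi),\qquad \mu=N(0,\sigma^2I).$$

Independent training samples $z^1,\dots,z^N\sim\pi_*$ give independent samples $a^i\sim\pi$. We also draw independent $b^i\sim\mu$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K_\epsilon(x,y)=e^{-|x-y|^2/(2\epsilon)}$, and let $\hat u_N$ minimize

$$\mathcal J_N(w)=\frac1N\sum_{i=1}^N\Big(\frac12|\nabla w(a^i)|^2+w(a^i)-w(b^i)\Big)\qquad\text{over }\|w\|_{\mathcal H}\le\Lambda.$$

By the representer theorem, this is a convex quadratic problem in at most $N(d+2)$ variables. It uses the Galerkin form of the diffusion map (Pillaud-Vivien and Bach, 2023).

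**Theorem 8.2.** *The target $\pi$ satisfies (1), and $\mu$ is admissible. Run Algorithm 1 from $\mu$ with the parameters (10) for*

$$L=2r^2\delta^{-1/2},\qquad D=d+1+\log(1+r^4/\delta).$$

1. *For every measurable field $\hat v$,*
$$\mathrm{TV}\big(\hat\mu,\ \pi_**N(0,\sigma^2I)\big)\le C\Big(\delta+\frac{\sqrt{LD}}\delta\,\|\hat v-v\|_2\Big).$$
*If $\|\hat v-v\|_2^2\le\delta^4/(LD)$, the mean number of iterations is $\tilde O(r^4d\,\delta^{-5})$.*

2. *The field $\hat v=-\nabla\hat u_N$ satisfies*
$$\mathbb E\|\hat v-v\|_2^2\le\inf_{\|w\|_{\mathcal H}\le\Lambda}\|\nabla w-\nabla u\|_2^2+\frac{2d\Lambda^2/\epsilon+8\Lambda}{\sqrt N}.$$
*For every fixed $\epsilon$, the infimum tends to $0$ as $\Lambda\to\infty$.*

*Proof.* Condition on $\Theta Z+\sigma\xi=x$. Differentiating the Gaussian mixture gives

$$\nabla^2V(x)=\sigma^{-2}I-\sigma^{-4}\operatorname{Cov}(\Theta Z\mid x),\qquad \nabla\log\rho(x)=-\sigma^{-2}\,\mathbb E[\Theta Z\mid x].$$

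Since $\sigma\ge1$ and $R=\sigma^2$, we obtain (1) and $G=\int|\nabla\log\rho|\,d\mu\le1$.

The measure $\pi$ dominates $\delta\int_0^1\mathrm{Law}(sZ+\sigma\xi)\,ds$. Hence, for $f\in C_c^\infty$,

$$\Big|\int f\,d(\pi-\mu)\Big|\le R\int_0^1\mathbb E|\nabla f(sZ+\sigma\xi)|\,ds\le\frac R{\sqrt\delta}\,\|\nabla f\|_2.$$

Thus $\mathcal E\le r^4/\delta$ and $m(\mathbb R^d)\le\sqrt{1+\mathcal E}\le L$. Part 1 follows from Theorem 6.1, inequality (9), and $\mathrm{TV}(\pi,\pi_**N(0,\sigma^2I))\le\delta$.

Functions in $\mathcal H$ are smooth and bounded, with bounded gradients, so (4) extends to them by a cutoff. Consequently,

$$\mathcal J(w):=\mathbb E\mathcal J_N(w)=\tfrac12\|\nabla w-\nabla u\|_2^2-\tfrac12\mathcal E.$$

Write $\mathcal J_N(w)=\frac12\langle w,A_Nw\rangle_{\mathcal H}+\langle w,f_N\rangle_{\mathcal H}$. The operator $A_N$ is an average of $N$ independent positive operators of trace $d/\epsilon$. The vector $f_N$ is an average of $N$ independent vectors of norm at most $2$. Computing variances in the Hilbert–Schmidt norm and in $\mathcal H$ gives

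$$\mathbb E\sup_{\|w\|_{\mathcal H}\le\Lambda}|\mathcal J_N(w)-\mathcal J(w)|\le\frac{d\Lambda^2/(2\epsilon)+2\Lambda}{\sqrt N}.$$

The excess risk of $\hat u_N$ over the ball is at most twice this supremum, which proves the inequality in part 2.

Finally, $\mathcal H$ contains every real function whose Fourier transform lies in $C_c^\infty$. These functions are dense in the Schwartz space, so their gradients approximate $\nabla u$ in $L^2(\pi)$. ∎

The number of sampling steps in Theorem 8.2 is polynomial for every data distribution. The sample size depends on the norm $\Lambda$ needed to approximate $u$, and we do not claim that it is polynomial in $d$.

## 9. Conclusion

The advantage of the inverse generator over the local score survives discretization, spectral truncation, finitely many particles, and $L^1$ errors in the field. The cost is determined by the length of the flow lines, and that length depends on metastability only logarithmically.

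Our results concern the frozen, tamed and slightly noisy update of Algorithm 1. We have not analyzed the constant-step interacting iteration (3), nor proved error rates for the particular graph estimator used by Li and Marzouk. An $L^1$ bound for that estimator would enter Theorem 6.1 directly. We have also made no attempt to optimize the exponents in $\delta$ and $H$.

## Appendix A. Elementary bounds on the potential

We prove Lemma 2.1. By (1),

$$e^{-V(x-\xi)}\ge e^{-V(x)}\,e^{\xi\cdot\nabla V(x)-|\xi|^2/2}.$$

Integrating in $\xi$ gives $1\ge e^{-V(x)}\int e^{-|\xi|^2/2}\,d\xi\ge e^{-V(x)+d/2}$, which is the first bound. Integrating in $x$ instead gives $\int e^{\xi\cdot\nabla V}\,d\pi\le e^{|\xi|^2/2}$. Averaging this over $\xi\sim N(0,I/2)$ gives the second bound.

For the third, multiplication by $e^{-V/2}$ conjugates $\mathscr L$ to the Schrödinger operator $-\Delta+\frac14|\nabla V|^2-\frac12\Delta V$, whose potential is at least $-d/2$. The Feynman–Kac formula yields

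$$p_{1/2}(x,y)\le e^{(V(x)+V(y))/2}\,e^{d/4}\,g(x-y),$$

where $g$ is the standard Gaussian density. Since $\int g^2\le\sup g\le e^{-d/2}$, we conclude that $\|p_{1/2}(x,\cdot)\|_2^2\le e^{V(x)}$.

## Appendix B. Discretization of the Langevin stage

Let $Y=Y^x$ with $V(x)\le H$. Let $h\le\delta^2/(Ht)$ be the ULA step in Theorem 6.2, and write $\underline s=h\lfloor s/h\rfloor$. Itô's formula, together with $V\ge0$ and $\Delta V\le d$, gives

$$\int_0^t\mathbb E|\nabla V(Y_s)|^2\,ds\le H+td.$$

Moreover,

$$\mathbb E|Y_s-Y_{\underline s}|^2\le2h\int_{\underline s}^s\mathbb E|\nabla V(Y_r)|^2\,dr+4hd.$$

By Girsanov's theorem and (1), the KL divergence of the Langevin path law from the interpolated ULA path law is at most

$$\frac14\int_0^t\mathbb E|Y_s-Y_{\underline s}|^2\,ds\le\frac{h^2}2(H+td)+htd\le4Hth\le4\delta^2.$$

Here we used $h\le1\le t$ and $d\le2H$. Pinsker's inequality bounds the total variation distance at time $t$ by $2\delta$.
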